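\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.05in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pe}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\begin{document}
\begin{center}
\textbf{Validity of Cressie-Read empirical likelihood posteriors for a mean\\ with many nuisance parameters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the marginal posterior of one component of a $d$-variate mean, built from $n$ observations with a Cressie-Read empirical likelihood of index $\gamma$ and a flat prior. For Owen's likelihood ($\gamma=0$) we prove a normal approximation that holds for every sample not contained in a hyperplane. It gives normality about the posterior mean, with the classical variance, whenever $d=o(n)$, under a second moment condition on the component of interest alone. When $d/n\to\kappa\in(0,1)$ and quadratic forms in the observations concentrate, the limit is again normal, but the variance is multiplied by an explicit universal factor $v(\kappa)$. This factor exceeds $1$ for small $\kappa$ and tends to $1/2$ as $\kappa\to1$. It determines the limiting coverage when the shift of the posterior mean is negligible, which we prove for normal data and for a class of exchangeable data. For normal data with $n^{1/2+\epsilon}\le d\le n^{1-\epsilon}$ we treat every $\gamma$ and show that the leading coverage error is proportional to $(1-\gamma^2)d/n$. In this range exponential tilting is better calibrated than Owen's likelihood.
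\end{abstract}

\textbf{1. Introduction.}
An empirical likelihood allows a prior to be updated when only moment conditions are assumed. The likelihood of Owen (1988) and the exponentially tilted likelihood are the members $\gamma=0$ and $\gamma=-1$ of a family generated by the divergences of Cressie and Read (1984). None of these functions is the density of the data, so the resulting posterior needs its own justification (Monahan and Boos, 1992). Lazar (2003) examines $\gamma=0$ and Schennach (2005) examines $\gamma=-1$. Chib, Shin and Simoni (2018) and Sueishi (2024) prove normal limits, and Fang and Mukerjee (2006) and Zhong and Ghosh (2016) give higher order expansions. Turbatu (2017) considers the posterior quantile of one component of a $d$-dimensional parameter, with the other $d-1$ components integrated out. She finds that every $\gamma$ is valid at first order, and she ranks $\gamma=0$ first for the mean parameter of an exponential family by a higher order variance criterion. All these works keep $d$ fixed.

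For growing $d$, the theory of the unmodified empirical likelihood concerns mostly the ratio statistic at the true parameter. Its normal limit is known for $d=o(n^{1/3})$ (Hjort, McKeague and Van Keilegom, 2009), for $d$ close to $n^{1/2}$ (Chen, Peng and Qin, 2009) and for $d=o((n/\log n)^{2/3})$ (Shen and Xu, 2026). For smooth parametric posteriors, Katsevich (2023) and Spokoiny (2023) obtain joint and marginal normal approximations when $d^2\ll n$, and Katsevich and Katsevich (2026) expand Laplace integrals beyond that range. S\'aenz and Sur (2026) find the marginal posteriors when $d$ is proportional to $n$, in generalized linear models with normal covariates and a strongly log-concave prior. We know of no limit law for a marginal empirical likelihood posterior with that many parameters. An expansion around the true value cannot give one in general, because for $d/n>1/2$ the likelihood typically vanishes there.

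In this paper we ask how many nuisance parameters the posterior quantile can bear, and which $\gamma$ should be used when they are numerous. We work with the estimating function $\psi(x,\theta)=x-\theta$, for which Turbatu's ranking is stated, and with a flat prior. Remark 1 covers some other priors. Our main tool for $\gamma=0$ is an exact integration by parts formula for the empirical weights, combined with Stein's method and the inequality of Brascamp and Lieb (1976). Rosa (2026) also derives posterior normality from Stein's method, after localizing the posterior. For $\gamma=0$ we need no localization.

In Section 2 we derive the posterior law of the weights. In Section 3 we prove a finite sample normal approximation for Owen's likelihood, which is effective for all $d=o(n)$. In Section 4 we obtain its limit law for $d/n\to\kappa\in(0,1)$, under a concentration condition on quadratic forms. In Section 5 we compare all values of $\gamma$ for normal data. Section 6 gives examples. The regularity conditions C.1--C.3 are listed in Appendix A.

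\medskip
\textbf{2. The Cressie-Read posterior distributions and their weights.}
Let $x_1,\ldots,x_n\in\R^d$ not lie in an affine hyperplane, and put $k=d+1\le n$. For $\theta$ in the interior of their convex hull, the weights $w_i(\theta)$ solve
\[
\min_w\ \frac{2}{\gamma(\gamma+1)}\sum_{i=1}^n\left[(nw_i)^{-\gamma}-1\right]
\quad\text{subject to}\quad w_i\ge0,\quad \sum_i w_i=1,\quad \sum_i w_ix_i=\theta,
\]
with the usual limits at $\gamma=0$ and $\gamma=-1$. The posterior $\Pi_\gamma$ has Lebesgue density proportional to $\prod_i w_i(\theta)$ there, and zero elsewhere. We write $\pe{\cdot}$ and $\Var$ for the posterior mean and variance, $\avg$ for $n^{-1}\sum_{i=1}^n$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\textit{Definition 1 (following Turbatu, 2017).} Let $\tilde\theta_1^\alpha$ be the $\alpha$-quantile of $\theta_1$ under $\Pi_\gamma$, and let $\theta_0$ be the true mean. The coverage is $C_n(\alpha)=P(\theta_{01}\le\tilde\theta_1^\alpha)$. The posterior is \textit{valid} if $C_n(\alpha)\to\alpha$ for every $\alpha\in(0,1)$, and \textit{$O(n^{-1/2})$ valid} if the error is $O(n^{-1/2})$.

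Let $\bar x$ be the sample mean, $S$ the sample covariance matrix with divisor $n$, and $s_j^2=S_{jj}$. Put
\[
\eta=\frac{\sqrt n(\theta_1-\bar x_1)}{s_1},\qquad b=\pe{\eta},\qquad z_i=\frac{x_{i1}-\bar x_1}{\sqrt n\,s_1}.
\]
Then $|z|=1$, $z^T\one=0$ and $\eta=nz^Tw$. We denote by $b_j$ the analogue of $b$ for $\theta_j$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $q_\alpha=\Phi^{-1}(\alpha)$.

Let $W\subset\R^n$ be the span of $\one$ and the $d$ columns of the data matrix. Let $Q$ be an $n\times k$ matrix whose columns are an orthonormal basis of $W$, let $Q_i$ be its rows, and put $P=QQ^T$. Define
\[
g(u)=\left(1-(\gamma+1)u\right)^{-1/(\gamma+1)}\quad(g(u)=e^u\text{ if }\gamma=-1),\qquad U=g-1-\log g\ge0 .
\]
The function $g$ maps an open interval $I\ni0$ increasingly onto $(0,\infty)$, and $g'=g^{\gamma+2}$. Put $D(u)=\diag(g'(u_i))$.

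To remove the constraint on the sum of the weights, we draw $G\sim\mathrm{Gamma}(n+k,1)$ independently of $\theta$ and set $p=Gw(\theta)$ and $T=z^Tp$. Then
\begin{equation}\label{lift}
T=\frac Gn\,\eta,\qquad T-\pe T=\frac Gn(\eta-b)+b\,\frac{G-n-k}{n}.
\end{equation}

LEMMA 1. For every $\gamma$ we have $p_i=g(u_i)$ for some $u\in W\cap I^n$. The map $u\mapsto m=Q^Tp$ is a diffeomorphism of $W\cap I^n$ onto its image. On that image $m$ has density proportional to $e^{-\sum_iU(u_i)}$, and on $W\cap I^n$ the vector $u$ has density proportional to
\begin{equation}\label{dens}
e^{-\sum_iU(u_i)}\det\left(Q^TD(u)Q\right).
\end{equation}

\textit{Proof.} By convexity, a positive feasible $w$ is the minimizer if and only if the vector with entries $w_i^{-(\gamma+1)}$, or $\log w_i$ when $\gamma=-1$, lies in $W$. Since $\one\in W$, this is equivalent to $g^{-1}(Gw)\in W$ for any $G>0$. The map $u\mapsto m$ has the positive definite Jacobian $Q^TD(u)Q$ on a convex domain, so it is injective. The pair $(G,\theta)$ has density proportional to $G^{n+d}e^{-G}\prod_iw_i$. Hence $(G,G\theta)$ has density proportional to $G^ne^{-G}\prod_iw_i=\prod_ip_ie^{-p_i}$, and $m$ is an invertible linear function of $(G,G\theta)$. $\square$

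In particular, the posterior of $\eta$ depends only on $W$ and $z$. For normal data we may therefore assume that the covariance matrix is the identity.

For $a\in\R^n$, let $H(a)$ be the orthogonal projection onto $\diag(e^{a_i/2})W$. Its diagonal $h(a)$ is the vector of weighted leverages, so that $0\le h_i\le1$ and $\sum_ih_i=k$. We recall some facts that are standard in the theory of the volumetric barrier (Vaidya, 1996). The derivative of $H$ in a direction $\beta$ is $\frac12(BH+HB)-HBH$, where $B=\diag(\beta)$. Thus the first two derivatives of $h_i$ in that direction are bounded by $2\|\beta\|_\infty$ and $6\|\beta\|_\infty^2$. With $\odot$ the entrywise product, the Jacobian of $h$ is
\begin{equation}\label{Lam}
\Lambda=\diag(h)-H\odot H=H\odot(\mathrm{Id}-H),\qquad 0\preceq\Lambda\preceq\diag(h),
\end{equation}
where the inequalities follow from the Schur product theorem.

LEMMA 2. Let $\gamma=0$, and let $h=h(a)$ with $a_i=2\log p_i$.

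(i) Let $\chi\in C^1(0,\infty)$ with $|\chi|+|\chi'|$ bounded by a polynomial, and let $f\in C^1(\R)$ with $f$ and $f'$ bounded. Then, for every $i$,
\begin{equation}\label{stein}
\pe{\left[(1-1/p_i)\chi(p_i)-h_i\chi'(p_i)\right]f(T)}=z_i\pe{\chi(p_i)f'(T)} .
\end{equation}

(ii) $\pe{1/p_i}=1$, $\pe{p_i}=1+\pe{h_i}$, and $\pe{p_i^r}\le(r+1)!$ for $r=1,2,\ldots$

(iii) For every $C^1$ function $F$ of $p$ with finite variance,
\begin{equation}\label{BL}
\Var F\le\Big\langle\sum_i\left(p_i\,\partial F/\partial p_i\right)^2\Big\rangle .
\end{equation}

\textit{Proof.} Here $u_i=1-1/p_i$ and $D=\diag(p_i^2)$. Put $A=Q^TDQ$. The vector $m$ ranges over the interior of the cone generated by the $Q_i^T$. Its log-density is $J=\sum_i(\log p_i-p_i)$ up to a constant. Since $u\in W$, we have $dJ=-u^Tdp=-(Q^Tu)^Tdm$, and therefore
\[
\nabla J=-Q^Tu,\qquad\nabla^2J=-A^{-1},\qquad\partial p/\partial m=DQA^{-1}.
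\]
Also $T=(Q^Tz)^Tm$. In the direction $Q_i^T$, the derivatives of $J$, $p_i$ and $T$ are thus $1/p_i-1$, $h_i$ and $z_i$.

A line in this direction meets the cone in a half-line or not at all. At the finite end $e^J$ tends to zero, because some $p_j$ does. At the other end $e^J$ decays exponentially. So the derivative $(1/p_i-1)e^J$ has improper integral zero on every such line. As $1/p_i>0$, Tonelli's theorem gives $\pe{1/p_i}=1$. All terms in (\ref{stein}) are then integrable, and integrating the derivative of $\chi(p_i)f(T)e^J$ proves (i).

The choice $f=1$, $\chi(p)=p^r$ gives $\pe{p_i^r}=\pe{(1+rh_i)p_i^{r-1}}$, which proves the rest of (ii).

The Brascamp-Lieb inequality states that $\Var F\le\pe{\nabla F^T(-\nabla^2J)^{-1}\nabla F}$ for a density $e^J$ with $\nabla^2J\prec0$ on a convex domain. In our case the integrand equals $|H\xi|^2\le|\xi|^2$, where $\xi_i=p_i\,\partial F/\partial p_i$. This proves (iii). $\square$

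\medskip
\textbf{3. First order analysis for an arbitrary sample.}
Let $\rho$ be the sum of the $d+1$ largest values of $z_i^2$. It is the share of the sample variance of the first coordinate that is carried by its $d+1$ most extreme observations. Let $d_W$ be the Wasserstein distance of order one.

THEOREM 1. Let $\gamma=0$. For every sample that does not lie in an affine hyperplane,
\[
d_W\left(\text{posterior law of }\eta-b,\ N(0,1)\right)\le13\sqrt\rho .
\]
Moreover,
\begin{equation}\label{shift}
b=\frac{z^T\pe h}{1+k/n},\qquad|b|\le k\max_i|z_i|,\qquad\frac1d\sum_{j=1}^ds_j^2b_j^2\le28\,\|S\|\max_iP_{ii}^{1/3}.
\end{equation}

\textit{Proof.} We take $\chi(p)=p$ in (\ref{stein}), multiply by $z_i$ and sum. This gives
\[
\pe{(T-z^Th)f(T)}=\Big\langle f'(T)\sum_iz_i^2p_i\Big\rangle .
\]
With $f=1$ we obtain $\pe T=z^T\pe h$, and the first two statements of (\ref{shift}) follow.

Since $0\le h_i\le1$ and $\sum_ih_i=k$, we have $\sum_iz_i^2h_i\le\rho$. By (\ref{Lam}) and Lemma 2,
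\[
\Var(z^Th)\le4\pe{|\Lambda z|^2}\le4\pe{z^T\Lambda z}\le4\rho,\qquad
\Big\langle\Big|\sum_iz_i^2p_i-1\Big|\Big\rangle\le\rho+\Big(6\sum_iz_i^4\Big)^{1/2}\le(1+\sqrt6)\sqrt\rho .
\]
For a 1-Lipschitz test function, the solution of the normal Stein equation satisfies $|f|\le2$ and $|f'|\le\sqrt{2/\pi}$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Hence $T-\pe T$ is within $6.8\sqrt\rho$ of $N(0,1)$ in $d_W$.

We return to $\eta$ through (\ref{lift}). Conditioning on $G$ and using (\ref{BL}) gives $\Var\eta\le\Var T\le6$. Also $\rho\ge k/n\ge2/n$, and $|\pe T|\le\sqrt{k\rho}$ by the Cauchy-Schwarz inequality. Therefore
\[
\pe{|T-\pe T-(\eta-b)|}\le\Big(\frac kn+\frac{\sqrt{n+k}}n\Big)\sqrt6+\frac{|\pe T|}{\sqrt{n+k}}\le(2\sqrt6+1)\sqrt\rho,
\]
which proves the normal approximation.

For the last bound, the formula for $b_j$ gives
\begin{equation}\label{allb}
\sum_js_j^2b_j^2\le\|S\|\,|\pe h-t\one|^2\qquad\text{for every }t\in\R .
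\end{equation}
Let $\delta=\max_iP_{ii}^{1/3}$ and $E=\sum_{i:\,p_i<\delta}Q_i^TQ_i$. Then $A\succeq\delta^2(\mathrm{Id}-E)$, and $\pe{\tr E}\le\delta k$ because $\pe{1/p_i}=1$. At most $2\tr E$ eigenvalues of $A$ lie below $\delta^2/2$. Splitting $h_i=p_i^2Q_iA^{-1}Q_i^T$ at this eigenvalue gives $h_i\le e_i+2p_i^2P_{ii}/\delta^2$, with $e_i\ge0$ and $\sum_ie_i\le2\tr E$. Thus $|\pe h|^2\le2\delta k+12\delta k\le28\delta d$, and we apply (\ref{allb}) with $t=0$. $\square$

COROLLARY 1. Let $\gamma=0$, and assume C.1 and $d=o(n)$. Then the posterior law of $\eta-b$ tends to $N(0,1)$ in probability. The posterior is valid in each of the following cases:

(a) the standardized first coordinate is uniformly bounded and $d=o(\sqrt n)$;

(b) C.3 holds and $\max_iP_{ii}\to0$ in probability.

\textit{Proof.} For every $M$ we have $\rho\le kM^2/n+\sum_iz_i^21\{\sqrt n|z_i|>M\}$, so $\rho\to0$ in probability by C.1. By the Lindeberg theorem, $\sqrt n(\theta_{01}-\bar x_1)/s_1$ tends to $N(0,1)$. Validity therefore follows from $b\to0$, which (\ref{shift}) gives at once in case (a). In case (b), exchangeability shows that $P(s_1^2b^2>t)$ is the expected proportion of indices $j$ with $s_j^2b_j^2>t$. This tends to zero by (\ref{shift}). $\square$

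The normal shape and the correct variance thus require no moment or dependence condition on the nuisance coordinates. These coordinates can shift the posterior, however, and Example 1 shows that the order $\sqrt n$ in (a) cannot be improved.

\medskip
\textbf{4. First order analysis when the dimension is proportional to the sample size.}
For $\zeta>0$ define
\begin{equation}\label{kap}
I_r(\zeta)=\int_0^\infty p^r\exp\Big(-p-\frac{(1-1/p)^2}{2\zeta}\Big)dp,\qquad\kappa(\zeta)=\frac{\zeta I_1}{\zeta I_1+I_{-1}} .
\end{equation}
By Lemma 4 below, every $\kappa\in(0,1)$ equals $\kappa(\zeta)$ for exactly one $\zeta$. With that $\zeta$ we put
\begin{equation}\label{v}
v(\kappa)=\frac{\kappa}{(1+\kappa)^2}\Big(\frac{2I_2}{I_1}+\frac1\zeta-1-\kappa\Big).
\end{equation}

Identity (\ref{stein}) becomes a closed equation for the law of $p_i$ once $h_i$ is known to be a function of $p_i$. For weights that are independent of the data, such approximations of leverages are familiar from random matrix theory (see, for example, Dobriban and Liu, 2018). Our weights depend on the whole sample, so we prove a version that holds for all weights simultaneously. Write $\ell(x)=x/(1+x)$.

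LEMMA 3. Assume C.1, C.2 and $d/n\to\kappa\in(0,1)$. For every $M$ there is a random variable $e_M$, tending to zero in probability, such that for all $a\in\R^n$ and all $\zeta>0$,
\begin{equation}\label{lev}
\avg\left|h_i(a)-\ell(\zeta e^{a_i})\right|\le\left|k/n-\avg\ell(\zeta e^{a_i})\right|+2e_M+6\avg1\{|a_i|>M\}.
\end{equation}

\textit{Proof.} See Appendix B.

Put $h_\zeta(p)=\ell(\zeta p^2)$ and $\mathcal A\chi=(1-1/p)\chi-h_\zeta\chi'$. Let $\omega(p)$ be the multiple of $p\exp(-p-(1-1/p)^2/(2\zeta))$ for which $\nu_\zeta(dp)=(\omega/h_\zeta)\,dp$ is a probability law on $(0,\infty)$.

LEMMA 4. (i) The law $\nu_\zeta$ is the only probability law $\nu$ on $(0,\infty)$ with $\int\mathcal A\chi\,d\nu=0$ for all $\chi\in C_c^1(0,\infty)$.

(ii) $\int h_\zeta\,d\nu_\zeta=\kappa(\zeta)$, and $\kappa(\cdot)$ is an increasing bijection of $(0,\infty)$ onto $(0,1)$.

(iii) For $\kappa=\kappa(\zeta)$, the equation $\mathcal A\chi=p-1-\kappa$ has a solution with $\chi'$ and $\chi''$ bounded, and $\int\chi\,d\nu_\zeta=(1+\kappa)^2v(\kappa)>0$.

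(iv) $v(\kappa)=1+\kappa+O(\kappa^2)$ as $\kappa\to0$, and $v(\kappa)\to1/2$ as $\kappa\to1$.

\textit{Proof.} See Appendix C.

THEOREM 2. Let $\gamma=0$, and assume C.1, C.2 and $d/n\to\kappa\in(0,1)$. Then, in probability,
\[
\sup_{t\in\R}\left|\Pi_0(\eta-b\le t)-\Phi\big(t/\sqrt{v(\kappa)}\big)\right|\to0\qquad\text{and}\qquad\frac1{d\,\|S\|}\sum_{j=1}^ds_j^2b_j^2\to0 .
\]
If in addition C.3 holds, or if the data are normal with any nonsingular covariance matrix, then $b\to0$ in probability and
\[
C_n(\alpha)\to\Phi\big(\sqrt{v(\kappa)}\,q_\alpha\big).
\]

\textit{Proof.} By passing to almost surely convergent subsequences, we may work with a fixed sequence of samples such that $e_M\to0$ for every integer $M$ and
\begin{equation}\label{ui}
\delta_M^2:=\limsup_n\sum_iz_i^21\{\sqrt n|z_i|>M\}\to0\quad\text{as }M\to\infty .
\end{equation}
It follows that $\max_i|z_i|\to0$, and that $\sum_iz_i^2c_i\to0$ for every bounded array with $\avg|c_i|\to0$. Below, $o(1)$ denotes a quantity whose absolute value has posterior mean tending to zero.

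\textit{Step 1: the law of the weights.} By Lemma 2(ii), the laws of the $p_i$ are tight on $(0,\infty)$, uniformly in $i$ and $n$. So the last two terms of (\ref{lev}) can be replaced by $o(1)$ when $a_i=2\log p_i$. The same is true after any bounded random perturbation of $a$.

Define $\zeta_n$ by $\avg\pe{h_{\zeta_n}(p_i)}=k/n$. By tightness $\zeta_n$ stays in a compact subset of $(0,\infty)$, and we may assume $\zeta_n\to\zeta$. By (\ref{BL}), $\avg h_\zeta(p_i)$ has variance at most $1/(4n)$. Hence (\ref{lev}) gives
\begin{equation}\label{hh}
\avg h_\zeta(p_i)=k/n+o(1),\qquad\avg|h_i-h_\zeta(p_i)|=o(1).
\end{equation}
Thus $\pe{|h_i-h_\zeta(p_i)|}\to0$ uniformly over a set of $n-o(n)$ indices. Along such indices, (\ref{stein}) with $f=1$ and Lemma 4(i) show that the law of $p_i$ tends to $\nu_\zeta$. Since $\pe{p_i^2}\le6$, we obtain
\begin{equation}\label{law}
\avg\Big(\pe{F(p_i)}-\int F\,d\nu_\zeta\Big)^2\to0
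\end{equation}
for every continuous $F$ with $|F(p)|\le C(1+p)$. The choice $F=h_\zeta$ shows that $\kappa(\zeta)=\kappa$, which identifies $\zeta$. It also shows that $|\pe h-\kappa\one|^2=o(n)$. By (\ref{allb}) this proves the second assertion, and by (\ref{shift}) it gives $b=o(\sqrt n)$.

\textit{Step 2: a Stein identity for $T$.} We use the function $\chi$ of Lemma 4(iii) in (\ref{stein}), multiply by $z_i$ and sum. Since $z^T\one=0$,
\begin{equation}\label{st2}
\pe{(T-\Delta)f(T)}=\Big\langle f'(T)\sum_iz_i^2\chi(p_i)\Big\rangle,\qquad\Delta=\sum_iz_i\left(h_i-h_\zeta(p_i)\right)\chi'(p_i).
\end{equation}
In particular $\pe T=\pe\Delta$. The sum $\sum_iz_i^2\chi(p_i)$ has variance at most $C\sum_iz_i^4\to0$, and its mean tends to $(1+\kappa)^2v(\kappa)$ by (\ref{law}). It remains to show that $\Var\Delta\to0$.

\textit{Step 3: the variance of $\Delta$.} Put $\xi_i=z_i\chi'(p_i)$ and $r_i=h_\zeta(p_i)(1-h_\zeta(p_i))$. By (\ref{Lam}),
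\[
p_i\,\partial\Delta/\partial p_i=2\left[(\Lambda\xi)_i-r_i\xi_i\right]+z_i\left(h_i-h_\zeta(p_i)\right)p_i\chi''(p_i).
\]
The squares of the last terms have total mean at most $C\sum_iz_i^2\pe{|h_i-h_\zeta(p_i)|}^{1/2}\to0$. In view of (\ref{BL}), we need only prove that $|\Lambda\xi-r\odot\xi|^2=o(1)$.

Fix $M$ and let $\beta_i=\sqrt n\,\xi_i1\{\sqrt n|z_i|\le M\}$, so that $\|\beta\|_\infty\le CM$. Here and below $C$ does not depend on $M$. The variable $n^{-1/2}\sum_ir_i\xi_i$ has variance $O(1/n)$ by (\ref{BL}). Its mean tends to zero by (\ref{law}), $z^T\one=0$ and the Cauchy-Schwarz inequality. Consequently
\[
|\avg r_i\beta_i|\le C\delta_M^2/M+o(1).
\]
For fixed $\tau\in(0,1)$ we apply (\ref{lev}) at the point $a+\tau\beta$. With Taylor's formula and (\ref{hh}), this gives
\[
\avg\left|h_i(a+\tau\beta)-\ell(\zeta e^{a_i+\tau\beta_i})\right|\le\tau|\avg r_i\beta_i|+C\tau^2M^2+o(1).
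\]
The expression inside the absolute value on the left equals
\[
h_i-h_\zeta(p_i)+\tau\left[(\Lambda\beta)_i-r_i\beta_i\right]+O(\tau^2M^2).
\]
We divide by $\tau$, let $n\to\infty$ and then let $\tau\to0$. The result is
\[
\limsup_n\pe{\avg|(\Lambda\beta)_i-r_i\beta_i|}\le C\delta_M^2/M .
\]
Each term of this average is at most $CM$, so the corresponding mean square has upper limit at most $C\delta_M^2$. Finally $\|\Lambda\|\le1$ and $|\xi-\beta/\sqrt n|^2\le C\delta_M^2+o(1)$. Hence $\limsup_n\pe{|\Lambda\xi-r\odot\xi|^2}\le C\delta_M^2$, and we let $M\to\infty$.

\textit{Step 4: conclusion.} By (\ref{st2}) and Stein's method, $T-\pe T$ tends in law to $N(0,(1+\kappa)^2v(\kappa))$. In (\ref{lift}) we have $G/n\to1+\kappa$, and the last term tends to zero because $b=o(\sqrt n)$. This proves the first assertion. Under C.3, exchangeability gives $b\to0$ and then the limit of the coverage, as in Corollary 1. Normal data satisfy C.3 after reduction to the identity covariance matrix. $\square$

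REMARK 1. The limit laws and coverages of Corollary 1 and Theorem 2 are unchanged under a prior $\pi$ for which $\log\pi$ is $L$-Lipschitz and $L^2\|S\|(\log n)^2/n\to0$ in probability. Here $b$ still denotes the shift under the flat prior. Indeed, for a smooth 1-Lipschitz function $F$ of $\theta$ we have $p_i\,\partial F/\partial p_i=w_i\nabla F^T(x_i-\theta)$. Lemma 2 then gives
\[
\Var F\le n\|S\|\big\langle\max_iw_i^2\big\rangle\le C\|S\|(\log n)^2/n .
\]
The law $\Pi_0$ is log-concave. For such laws, a variance bound for all Lipschitz functions implies exponential concentration on the same scale (Milman, 2009). Hence $\exp(\log\pi-\pe{\log\pi})\to1$ in $L^1(\Pi_0)$, and the two posteriors merge in total variation.

\medskip
\textbf{5. Higher order analysis for the choice of $\gamma$.}
For fixed $d$, the index $\gamma$ enters the posterior at order $1/n$. The next result shows that the nuisance parameters amplify its effect to order $d/n$.

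THEOREM 3. Let the observations be independent $N(\theta_0,\Sigma)$ vectors with $\Sigma$ nonsingular. Fix $\gamma\in\R$ and $\epsilon>0$, and assume $n^{1/2+\epsilon}\le d\le n^{1-\epsilon}$. Put $\sigma_\gamma=1+(1-\gamma^2)d/(2n)$. For all $\delta,N>0$, with probability $1-O(n^{-N})$,
\begin{equation}\label{t3}
\sup_{t\in\R}\left|\Pi_\gamma(\eta\le t)-\Phi(t/\sigma_\gamma)\right|\le n^\delta\left[(d/n)^{5/4}+n^{-1/2}\right].
\end{equation}
Consequently, for every $\alpha\in(0,1)$,
\begin{equation}\label{cov}
C_n(\alpha)=\alpha+(1-\gamma^2)\,q_\alpha\phi(q_\alpha)\,\frac d{2n}+o\Big(\frac dn\Big).
\end{equation}

\textit{Proof.} We prove (\ref{t3}) in Appendix D. For small $\delta$ its right side is $o(d/n)$. Hence, outside an event of probability $O(1/n)$, the $\alpha$-quantile of $\eta$ is $\sigma_\gamma q_\alpha+o(d/n)$ with a nonrandom bound on the remainder. The statistic $\sqrt n(\theta_{01}-\bar x_1)/s_1$ is a rescaled Student variable, with distribution function $\Phi+O(1/n)$. This gives (\ref{cov}). $\square$

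REMARK 2. In the range of Theorem 3, no index other than $\gamma=\pm1$ can be $O(n^{-1/2})$ valid. At $\gamma=0$ we have $\sigma_0^2=1+d/n+O(d^2/n^2)$. This agrees with Lemma 4(iv), which is proved by a different argument.

REMARK 3. Turbatu (2017) measures accuracy by the mass that the parametric posterior places below $\tilde\theta_1^\alpha$. In the normal model with known $\Sigma$ and a flat prior, that posterior is $N(\bar x_1,\Sigma_{11}/n)$. Since $s_1^2/\Sigma_{11}=1+O_p(n^{-1/2})$, this mass also has the expansion (\ref{cov}), with a remainder $o_p(d/n)$.

\medskip
\textbf{6. Examples.}

EXAMPLE 1. Let $B$ be a Bernoulli$(1/2)$ variable, let $J$ be independent and uniform on $\{1,\ldots,d\}$, and let $x=(B,B1\{J=1\},\ldots,B1\{J=d-1\})$. Take $d=\lfloor\sqrt n\rfloor$. With probability tending to one, all $d+1$ values of $x$ are observed. They are affinely independent, so every Cressie-Read likelihood is the multinomial likelihood. The posterior of $\theta_1$ is then $\mathrm{Beta}(n\bar x_1+d,\,n-n\bar x_1+1)$. Hence $b\to1$ and $C_n(\alpha)\to\Phi(q_\alpha+1)$. Without conditions on the nuisance coordinates, validity can therefore fail at $d\asymp\sqrt n$.

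EXAMPLE 2. Let $\gamma=0$, and let all coordinates be independent draws from one fixed continuous distribution with unit variance and a finite fourth moment. Then C.1--C.3 hold. By Theorem 2, an equal-tailed $95\%$ credible interval has limiting coverage $2\Phi(q_{0.975}\sqrt{v(\kappa)})-1$. This exceeds $0.95$ for small $\kappa$ and tends to about $0.83$ as $\kappa\to1$. By continuity, the posterior is valid at some intermediate $\kappa$. If the distribution is symmetric and $\kappa>1/2$, then $\theta_0$ lies outside the convex hull of the sample with probability tending to one (Wendel, 1962). The marginal interval keeps a positive limiting coverage although the joint posterior gives no mass to a neighbourhood of $\theta_0$.

EXAMPLE 3. The table gives the factor $1-\gamma^2$ of (\ref{cov}) for the usual indices. A positive value means that two-sided intervals are too wide.
\begin{center}
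\begin{tabular}{lcccccc}
\toprule
$\gamma$&$-2$&$-1$&$-2/3$&$-1/2$&$0$&$1$\\
$1-\gamma^2$&$-3$&$0$&$5/9$&$3/4$&$1$&$0$\\
\bottomrule
\end{tabular}
\end{center}
Among the indices in $[-1,1]$, Owen's likelihood has the largest leading error in the setting of Theorem 3. The preference for $\gamma=0$ in Turbatu (2017), which rests on a different criterion at fixed $d$, does not carry over to this setting.

We have not treated nonlinear estimating functions, nor the proportional limit for $\gamma\ne0$. Lemma 2 does not apply in those cases.

\medskip
\textbf{7. Appendix.} We list the conditions and give the remaining proofs.

\textbf{A. Regularity Conditions}
\begin{enumerate}
\item[C.1.] For each $n$, the $x_i$ are independent and identically distributed, and with probability tending to one they do not lie in an affine hyperplane. The first coordinate has mean $\theta_{01}$ and variance $\sigma^2\in(0,\infty)$, and $(x_{11}-\theta_{01})^2/\sigma^2$ is uniformly integrable as $n$ varies.
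\item[C.2.] $x_i=\theta_0+\Gamma y_i$, where $\Gamma$ is an invertible $d\times d$ matrix and, for every $t>0$,
\[
\sup_{B=B^T,\ \|B\|\le1}P\left(|y_1^TBy_1-\tr B|>td\right)\to0 .
\]
\item[C.3.] The coordinates of $x_1$ are exchangeable with unit variance, and $\|S\|=O_p(1)$.
\end{enumerate}
Condition C.2 is the weak concentration property used for the Marchenko-Pastur law (Yaskov, 2016). It holds when the coordinates of $y_1$ are independent draws from a fixed law with mean zero and unit variance. If that law has a finite fourth moment and $\Gamma$ is the identity, C.3 holds too (Yin, Bai and Krishnaiah, 1988).

\medskip
\textbf{B. Proof of LEMMA 3.}
Put $e(a)=\inf_{\zeta>0}\avg|h_i(a)-\ell(\zeta e^{a_i})|$ and $e_M=\sup_{\|a\|_\infty\le M}e(a)$. The differences $\ell(\zeta e^{a_i})-\ell(\zeta'e^{a_i})$ have a common sign, and $\avg h_i=k/n$. So the left side of (\ref{lev}) is at most $|k/n-\avg\ell(\zeta e^{a_i})|+2e(a)$. By (\ref{Lam}), changing one $a_i$ moves $h_i$ in one direction and all other leverages in the opposite direction, while their sum stays fixed. The total change in $h$ is therefore at most $2$. Truncating $a$ at $\pm M$ gives $e(a)\le e_M+3\avg1\{|a_i|>M\}$, and (\ref{lev}) follows. It remains to prove that $e_M\to0$.

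Fix $\lambda>0$, $0<\delta<(1-\kappa)/8$ and a vector $a$ with $\|a\|_\infty\le M$. For $J\subset\{1,\ldots,n\}$ and $i\notin J$ define
\[
A_J=\lambda n\,\mathrm{Id}+\sum_{j\notin J}e^{a_j}y_jy_j^T,\qquad\zeta_J=\tr A_J^{-1},\qquad
h_i^J=e^{a_i}y_i^TA_J^{-1}y_i=\ell\big(e^{a_i}y_i^TA_{J\cup\{i\}}^{-1}y_i\big).
\]
The last equality is the Sherman-Morrison formula. We have $\sum_{i\notin J}h_i^J=d-\lambda n\zeta_J$. Together with monotonicity and eigenvalue interlacing, this gives
\begin{equation}\label{del}
0\le\zeta_J-\zeta_\emptyset\le\frac{|J|}{\lambda n},\qquad h_i^J\ge h_i^\emptyset,\qquad\sum_{i\notin J}(h_i^J-h_i^\emptyset)\le|J| .
\end{equation}

Call $i$ bad if $|h_i^\emptyset-\ell(\zeta_\emptyset e^{a_i})|>3\delta$, and let $r=\lfloor n\min(\delta^2/4,\lambda\delta e^{-M})\rfloor$. Suppose that more than $\delta n$ indices are bad, and let $|J|<r$. By (\ref{del}), at least $\delta n-r-r/\delta\ge\delta n/2$ bad indices $i\notin J$ satisfy $h_i^J\le h_i^\emptyset+\delta$. The map $x\mapsto\ell(e^{a_i}x)$ is $e^M$-Lipschitz, so each of these indices satisfies
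\begin{equation}\label{dev}
\big|y_i^TA_{J\cup\{i\}}^{-1}y_i-\tr A_{J\cup\{i\}}^{-1}\big|>\delta e^{-M}.
\end{equation}
Hence at least $(\delta n/2)^r$ sequences $(i_1,\ldots,i_r)$ of distinct indices satisfy (\ref{dev}) for every $j\le r$, with $i=i_j$ and $J=\{i_1,\ldots,i_{j-1}\}$.

For a fixed sequence, the $j$th event does not involve $y_{i_1},\ldots,y_{i_{j-1}}$. Since $\|A_J^{-1}\|\le1/(\lambda n)$, condition C.2 bounds its probability, given all rows other than $i_j$, by a number $\pi_n\to0$ that does not depend on $a$. Integrating out $y_{i_1},y_{i_2},\ldots$ in this order bounds the probability of all $r$ events by $\pi_n^r$. There are at most $n^r$ sequences, so Markov's inequality gives
\[
P(\text{more than }\delta n\text{ indices are bad})\le(2\pi_n/\delta)^r .
\]
This decays faster than any exponential in $n$. The cube $[-M,M]^n$ has a $\delta$-net in the maximum norm with at most $(2M/\delta+1)^n$ points. So, with probability tending to one, every point of the net satisfies $\avg|h_i^\emptyset-\ell(\zeta_\emptyset e^{a_i})|\le4\delta$.

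On this event $\ell(\zeta_\emptyset e^{-M})\le d/n+4\delta$, so $\zeta_\emptyset\le C$ for a constant depending only on $M$ and $\kappa$. The columns of the matrix with rows $y_i^T$ lie in $W$, and therefore $h_i(a)\ge h_i^\emptyset$. Also $\avg(h_i(a)-h_i^\emptyset)=1/n+\lambda\zeta_\emptyset$. The function $e(a)$ is 3-Lipschitz in the maximum norm, so $e_M\le7\delta+C\lambda+1/n$. As $\delta$ and $\lambda$ are arbitrarily small, the lemma follows. $\square$

\medskip
\textbf{C. Proof of LEMMA 4.}
Differentiation gives
\begin{equation}\label{om}
\omega'=-(1-1/p)\,\omega/h_\zeta,\qquad\mathcal A\chi=-(h_\zeta/\omega)(\omega\chi)'.
\end{equation}

(i) By (\ref{om}), the condition says that the measure $(h_\zeta/\omega)\nu$ has zero distributional derivative. This holds exactly when it is a multiple of Lebesgue measure.

(ii) The formula follows from $1/h_\zeta=1+1/(\zeta p^2)$. The integral $I_1$ increases with $\zeta$, and its limit is $1$. Let $F(t)=t^{-1}e^{-1/t}1\{t>0\}$, which is unimodal with mode $1$. The substitution $1/p=1+\sqrt\zeta x$ gives
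\[
I_{-1}/\zeta=\zeta^{-1/2}\int F(1+\sqrt\zeta x)e^{-x^2/2}dx,
\]
and the integral decreases with $\zeta$. Thus $I_{-1}/(\zeta I_1)$ decreases continuously and strictly from $\infty$ to $0$.

(iii) By (\ref{om}), $\int\mathcal A\chi\,d\nu_\zeta=0$ also for $\chi=1,p,p^2$. Hence
\[
\int p^{-1}d\nu_\zeta=1,\qquad\int p\,d\nu_\zeta=1+\kappa,\qquad\int p^2d\nu_\zeta=1+\kappa+2\kappa I_2/I_1 .
\]
Define $\chi(p)=\omega(p)^{-1}\int_0^p(1+\kappa-x)\,\nu_\zeta(dx)$. It solves the equation, and $\omega\chi$ vanishes at $0$ and at $\infty$.

For $p\ge2$ put $\chi_1=\chi-p$. Then $\mathcal A\chi_1=h_\zeta-\kappa$, and (\ref{om}) gives $|\omega\chi_1|\le\int_p^\infty\omega/h_\zeta\le2\omega$. So $\chi_1$ is bounded there. The equation and its derivative then show that $\chi_1'$ and $\chi_1''$ are bounded.

Near zero we have $\mathcal Ap^j=-p^{j-1}+O(p^j)$. We can therefore choose a polynomial $\chi_0$ such that $\chi_2=\chi-\chi_0$ has $\mathcal A\chi_2$ rational and of order $O(p^5)$. For $p\le1/2$ we have $\omega/h_\zeta\le2p\omega'$, so $|\omega\chi_2|\le Cp^6\omega$. The equation and its derivative give $\chi_2'=O(p^3)$ and $\chi_2''=O(1)$. Thus $\chi'$ and $\chi''$ are bounded on $(0,\infty)$.

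Since $1/h_\zeta$ is the derivative of $p-1/(\zeta p)$, an integration by parts gives
\[
\int\chi\,d\nu_\zeta=\int\Big(p-\frac1{\zeta p}\Big)(p-1-\kappa)\,d\nu_\zeta=\Var_{\nu_\zeta}(p)+\frac\kappa\zeta=(1+\kappa)^2v(\kappa).
\]

(iv) As $\zeta\to\infty$ we have $I_1\to1$, $I_2\to2$ and $\kappa\to1$, so $v\to1/2$. As $\zeta\to0$, Laplace's method in the variable $1/p$ gives
\[
I_r=e^{-1}\sqrt{2\pi\zeta}\left[1+\tfrac12(r^2+3r+1)\zeta+O(\zeta^2)\right].
\]
Hence $\kappa=\zeta+2\zeta^2+O(\zeta^3)$ and $(1+\kappa)^2v=1+3\kappa+O(\kappa^2)$. $\square$

\medskip
\textbf{D. Proof of THEOREM 3.}
We take $\theta_0=0$ and $\Sigma=\mathrm{Id}$, and write $\Pi=\Pi_\gamma$. In this appendix $\kappa=k/n$ and $\varepsilon_n=\kappa^{5/4}+n^{-1/2}$. An event for the data and a posterior draw is \textit{negligible} if its probability is $O(n^{-N})$ for every $N$. By Markov's inequality, its posterior probability is then $O(n^{-N})$ outside a negligible set of samples. We remove first one observation and then one variable, in the manner of the cavity method (Talagrand, 2011; see also S\'aenz and Sur, 2026).

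LEMMA 5. For every $\delta>0$, the event $\|u\|_\infty>n^\delta\sqrt\kappa$ is negligible.

\textit{Proof.} Choose $u_0>0$ such that $[-u_0,u_0]\subset I$ and $g'\ge1/2$ on that interval. The ball $|u|\le u_0$ contributes at least $e^{-Ck\log n}$ to the integral of (\ref{dens}). The event $G>3n$ is negligible, and $G\le3n$ confines $m$ to a set of volume at most $(6n)^k$. By Lemma 1, $\sum_iU(u_i)\le Ck\log n$ outside a negligible event. Now $U(u)\ge c_0\min(u^2,u_0^2)$ for some $c_0>0$. So all but $O(k\log n)$ indices have $|u_i|\le u_0$, and the sum of $u_i^2$ over these indices is $O(k\log n)$.

Write $u_i=\lambda^T\tilde x_i$ with $\tilde x_i=(1,x_i^T)^T$. For a fixed set $J$ with $|J|\le n^{1-\epsilon/2}$, the inequality $\sum_{i\notin J}\tilde x_i\tilde x_i^T\succeq(n/2)\mathrm{Id}$ fails with probability at most $2e^{-c_0n}$ (Vershynin, 2012, Theorem 5.39). There are $e^{o(n)}$ such sets. Hence, outside a negligible event, $\lambda$ belongs to
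\[
\mathcal G=\Big\{\lambda:\ |\lambda|^2\le C\kappa\log n,\quad A_1(\lambda):=\sum_{i\ge2}g'(u_i)\tilde x_i\tilde x_i^T\succeq\frac n4\,\mathrm{Id}\Big\}.
\]
The same holds under the posterior $\Pi^{(1)}$ of $\lambda$ computed without $x_1$. Neither $\mathcal G$ nor $\Pi^{(1)}$ depends on $x_1$.

By (\ref{dens}), $d\Pi/d\Pi^{(1)}$ is proportional to
\[
R(\lambda)=1\{u_1\in I\}\,e^{-U(u_1)}\left(1+g'(u_1)\,\tilde x_1^TA_1(\lambda)^{-1}\tilde x_1\right).
\]
The event $|\tilde x_1|^2>n/4$ is negligible. Off it, and for $\lambda\in\mathcal G$, we have $R\le1+g'(u_1)e^{-U(u_1)}$, where $\int_Ig'e^{-U}du=e$. For fixed $\lambda\in\mathcal G$, the variable $u_1$ is normal with mean and standard deviation at most $|\lambda|$ in absolute value. Both its probability and its density on $\{|u_1|>n^\delta\sqrt\kappa\}$ are $O(n^{-N})$. So the part of $\int_{\mathcal G}R\,d\Pi^{(1)}$ that comes from this set has expectation $O(n^{-N})$. The same normal tail bound and $R\ge e^{-U(u_1)}$ give $\int R\,d\Pi^{(1)}\ge1/2$ outside a negligible event. This proves the claim for $u_1$, and a union bound over the observations completes the proof. $\square$

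Fix a small $\delta>0$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le n^{C\delta}Y$ outside a negligible event, where $C$ does not depend on $\delta$. It suffices to bound the left side of (\ref{t3}) by $\tilde O(\varepsilon_n)$. With $c=\gamma+2$, the equation $g'=g^c$ gives
\begin{gather*}
g'(0)=1,\qquad g''(0)=c,\qquad g'''(0)=c(2c-1),\\
U'(0)=0,\qquad U''(0)=1,\qquad U'''(0)=3c-2,\qquad U''''(0)=11c^2-16c+6 .
\end{gather*}

\textit{Step 1: removing the direction of interest.} Let $W^*=W\cap z^\perp$, and mark with a star the objects built from $W^*$. In particular, $\Pi^*$ is the law (\ref{dens}) of a vector $u^*\in W^*$. The law of $(W,z)$ is invariant under the orthogonal maps that fix $\one$. So $W^*$ is distributed as the space generated by a $(d-1)$-variate normal sample, and given $W^*$ the vector $z$ is uniform on the unit sphere of its orthogonal complement.

The beta law of a projection gives $P_{ii}^*=\kappa+\tilde O(\sqrt k/n)=\kappa+\tilde O(\kappa^{3/2})$. Let $u^*\sim\Pi^*$, and let the vector $y$ and the matrix $B\succeq0$ be functions of $(W^*,u^*)$. Concentration on the sphere gives
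\begin{equation}\label{sph}
\|z\|_\infty\lesssim n^{-1/2},\qquad z^Ty\lesssim\frac{|y|}{\sqrt n},\qquad z^TBz\lesssim\frac{\tr B}n,\qquad\sum_iz_i^2y_i-\avg y_i\lesssim\kappa\|y\|_\infty .
\end{equation}
For the last bound we use $E(z_i^2\mid W^*)=(1-P_{ii}^*)/(n-d)$ and $n^{-1/2}\le\kappa$.

\textit{Step 2: moments under $\Pi^*$.} By Lemma 5 we may condition $\Pi^*$ on the set $K=\{u^*\in W^*:\|u^*\|_\infty\le n^\delta\sqrt\kappa\}$, and we do so from now on. On $K$ the logarithm of (\ref{dens}) is $-|u^*|^2/2+\tilde O(n\kappa^{3/2})$. The standard normal law $\mathcal N$ on $W^*$ gives $K$ mass at least $1/2$. Thus $d\Pi^*/d\mathcal N\le\exp\tilde O(n\kappa^{3/2})$.

Gaussian concentration now gives $|u^*|-\sqrt d\lesssim(n\kappa^{3/2})^{1/2}$. Also $\avg g(u_i^*)=1+\kappa+\tilde O(n^{-1/2})$, because before conditioning $\sum_ig(u_i^*)$ is a $\mathrm{Gamma}(n+d,1)$ variable. Expanding $g$, we obtain
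\begin{equation}\label{mom}
\avg u_i^{*2}=\kappa+\tilde O(\varepsilon_n),\qquad\avg u_i^*=(1-c/2)\kappa+\tilde O(\varepsilon_n).
\end{equation}
The inequality of Talagrand (1996) bounds the squared quadratic Wasserstein distance to $\mathcal N$ by twice the relative entropy. Writing $\mu_i=\int u_i^{*2}d\Pi^*$, we get $\sum_i(\mu_i^{1/2}-P_{ii}^{*1/2})^2\lesssim n\kappa^{3/2}$, and hence
\begin{equation}\label{mom2}
\avg(\mu_i-\kappa)^2\lesssim\kappa^{5/2}.
\end{equation}

\textit{Step 3: comparison of $\Pi$ with $\Pi^*$.} Under $\Pi$ we write $u=u^*+tz$ with $u^*\in W^*$. Since $|t|\le|u|$, Lemma 5 and the bound on $\|z\|_\infty$ allow us to condition $\Pi$ on the set $\{u^*\in K,\ |t|\le n^\delta\sqrt k\}$. On this set $\|u\|_\infty\lesssim\sqrt\kappa$.

By the Schur complement formula, the density of $(u^*,t)$ is proportional to $V(u)e^{-\Psi(t)}$, where
\[
V(u)=\min_{y\in W^*}(z-y)^TD(u)(z-y),\qquad\Psi(t)=\sum_iU(u_i)-\log\det\left(Q^{*T}D(u)Q^*\right).
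\]
The quantity $V$ is monotone and homogeneous in $D$. Hence $V(u)=1+\tilde O(\sqrt\kappa)$ and $\log V(u)-\log V(u^*)\lesssim|t|n^{-1/2}$. Let $H^*$ and $h^*$ be evaluated at $a_i=\log g'(u_i)$, so that $h_i^*=\kappa+\tilde O(\kappa^{3/2})$. By (\ref{Lam}),
\begin{align*}
\Psi'(t)&=\sum_iz_i\Big[U'(u_i)-\frac{g''}{g'}(u_i)\,h_i^*\Big],\\
\Psi''(t)&=\sum_iz_i^2\Big[U''(u_i)-\frac{g'''}{g'}(u_i)\,h_i^*\Big]+\Big\|H^*\diag\Big(z_i\frac{g''}{g'}(u_i)\Big)H^*\Big\|_F^2 .
\end{align*}
The squared Frobenius norm is at most $Cy^T(P^*\odot P^*)y$, where $y_i=z_ig''(u_i)=z_i(c+\tilde O(\sqrt\kappa))$. We have $\|P^*\odot P^*\|\le\max_iP_{ii}^*$, and $z^T(P^*\odot P^*)z\lesssim\kappa^2$ by (\ref{sph}). So this term is $\tilde O(\kappa^2)$. In particular $\Psi''=1+\tilde O(\sqrt\kappa)$ uniformly on the conditioning set.

Since $z$ is orthogonal to $\one$ and to $u^*$, we can write $\Psi'(0)=z^Ty$ for a vector $y$ that depends only on $(W^*,u^*)$ and has entries $y_i=\frac12(3c-2)u_i^{*2}+\tilde O(\kappa^{3/2})$. For $u^*\sim\Pi^*$, (\ref{sph}) gives
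\begin{equation}\label{score}
\Psi'(0)=\tfrac12(3c-2)Y+\tilde O(\kappa^{3/2}),\qquad Y:=\sum_iz_iu_i^{*2}\lesssim\kappa .
\end{equation}

The marginal law of $u^*$ under $\Pi$ has a density with respect to $\Pi^*$ proportional to
\[
\tau(u^*)=\int V(u)e^{\Psi(0)-\Psi(t)}dt .
\]
When (\ref{score}) holds, $\tau=\sqrt{2\pi}\,(1+\tilde O(\sqrt\kappa))$. For all $u^*\in K$ we have $\tau\le C\exp(\Psi'(0)^2)$. This bound has a bounded second moment with respect to $z$, because $|y|^2=o(n)$. By the Cauchy-Schwarz inequality, events for $u^*$ that are negligible under $\Pi^*$ are negligible under $\Pi$. Outside such an event, the normalized density is $1+\tilde O(\sqrt\kappa)$. With (\ref{sph}) and (\ref{mom2}), this yields
\begin{equation}\label{EY}
\pe Y=\sum_iz_i(\mu_i-\kappa)+\tilde O(\kappa^{3/2})=\tilde O(\kappa^{5/4}).
\end{equation}

\textit{Step 4: the conditional law given $u^*$.} Since $\Psi''\ge1/2$ and $\Psi'(0)\lesssim\kappa$, the event $|t|>n^\delta$ is negligible. For $|t|\le n^\delta$ we have $u_i=u_i^*+\tilde O(n^{-1/2})$. Taylor's formula, (\ref{sph}) and (\ref{mom}) then give $\Psi''(t)=B_0+\tilde O(\varepsilon_n)$ and $\sum_iz_i^2g'(u_i^*)=B_1+\tilde O(\varepsilon_n)$, where
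\begin{align*}
B_0&=1+\kappa\left[(3c-2)(1-c/2)+\tfrac12(11c^2-16c+6)-c(2c-1)\right]=1+(2c^2-3c+1)\kappa,\\
B_1&=1+\kappa\left[c(1-c/2)+\tfrac12c(2c-1)\right]=1+\tfrac12c(c+1)\kappa .
\end{align*}
The conditional law of $t$ is therefore within $\tilde O(\varepsilon_n)$ of $N(-\Psi'(0)/B_0,1/B_0)$ in total variation. By (\ref{sph}) again,
\[
T=\sum_iz_i\left[g(u_i^*+tz_i)-1-u_i^*\right]=\tfrac12cY+B_1t+\tilde O(\varepsilon_n).
\]
Finally, $\eta=nT/G$ and $G/n=1+\kappa+\tilde O(n^{-1/2})$, and
\[
\frac{B_1}{(1+\kappa)\sqrt{B_0}}=1+\tfrac12(-c^2+4c-3)\kappa+O(\kappa^2)=\sigma_\gamma+O(\varepsilon_n).
\]
Combining these relations with (\ref{score}), we obtain, uniformly in $x$,
\[
\Pi(\eta\le x)=\pe{\Phi\Big(\frac{x-(1-c)Y}{\sigma_\gamma}\Big)}+\tilde O(\varepsilon_n)=\Phi(x/\sigma_\gamma)+O\left(|\pe Y|+\pe{Y^2}\right)+\tilde O(\varepsilon_n).
\]
By (\ref{score}) and (\ref{EY}), the whole remainder is $\tilde O(\varepsilon_n)$. This proves (\ref{t3}). $\square$

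\medskip
\textbf{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems. \textit{J. Funct. Anal.} 22.
\item Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \textit{Normal Approximation by Stein's Method}. Springer.
\item Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. \textit{Biometrika} 96.
\item Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. \textit{J. Amer. Statist. Assoc.} 113.
\item Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. \textit{J. R. Statist. Soc. B} 46.
\item Dobriban, E. and Liu, S. (2018). Asymptotics for sketching in least squares regression. arXiv:1810.06089.
\item Fang, K.-T. and Mukerjee, R. (2006). Empirical-type likelihoods allowing posterior credible sets with frequentist validity. \textit{Biometrika} 93.
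\item Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \textit{Ann. Statist.} 37.
\item Katsevich, A. (2023). Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.
\item Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
\item Lazar, N. A. (2003). Bayesian empirical likelihood. \textit{Biometrika} 90.
\item Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. \textit{Invent. Math.} 177.
\item Monahan, J. F. and Boos, D. D. (1992). Proper likelihoods for Bayesian analysis. \textit{Biometrika} 79.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \textit{Biometrika} 75.
\item Rosa, P. (2026). Semiparametric Bernstein-von Mises theorems from Stein's method. arXiv:2609.37939.
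\item S\'aenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.
\item Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. \textit{Biometrika} 92.
\item Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.
\item Spokoiny, V. (2023). Mixed Laplace approximation for marginal posterior and Bayesian inference in error-in-operator model. arXiv:2305.09336.
\item Sueishi, N. (2024). Large sample justifications for the Bayesian empirical likelihood. \textit{Econometric Theory} 40.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \textit{Geom. Funct. Anal.} 6.
\item Talagrand, M. (2011). \textit{Mean Field Models for Spin Glasses}, Vol. I. Springer.
\item Turbatu, L. (2017). Accuracy and validity of posterior distributions using the Cressie-Read empirical likelihoods. arXiv:1708.00711.
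\item Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. \textit{Math. Program.} 73.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \textit{Compressed Sensing}. Cambridge University Press.
\item Wendel, J. G. (1962). A problem in geometric probability. \textit{Math. Scand.} 11.
\item Yaskov, P. (2016). A short proof of the Marchenko-Pastur theorem. \textit{C. R. Math.} 354.
\item Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \textit{Probab. Theory Related Fields} 78.
\item Zhong, X. and Ghosh, M. (2016). Higher-order properties of Bayesian empirical likelihood. \textit{Electron. J. Statist.} 10.
\end{list}}
\end{document}
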